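\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\def\a{\alpha}
\def\m{\mu}
\def\R{\mathcal{R}}
\def\vol{\operatorname{vol}}

\title{Reinforcement Learning with Soft Aggregation and Linear Q-Factors: A Sample Bound That Separates the Dimension from the Horizon and the Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
We consider finite-state dynamic programming problems with discount factor $\a$ and stage costs in $[0,1]$, and architectures that are linear in $m$ parameters. We assume only that some parameter in a known bounded convex set reproduces, within $\epsilon$, the differences between the optimal Q-factors at each state. We give a method that simulates trajectories from a given initial distribution. With high probability, it returns a stationary policy whose cost from that distribution is within $\max\{5\epsilon/(1-\a),\eta\}$ of optimal. Up to logarithmic factors it uses $m^2\,12^m(1-\a)^{-3}\eta^{-2}$ transitions, for any number of states and controls, whereas discretization needs a power of $1/((1-\a)\eta)$ that grows with $m$. For soft aggregation the method uses one-step lookahead at the visited states. It replaces the oscillation in the bound of Li and Bertsekas \cite{LB25} by the best approximation error, up to a constant factor. For linear Q-factors it is model-free, and we prove a lower bound of order $e^{m/64}(1-\a)^{-3}\eta^{-2}$, for large $m$, $\a\ge 0.9$, small $\eta$, and exponentially many controls. In this regime, the worst-case sample complexity with linear optimal Q-factors is thus determined up to logarithmic factors and the base of the exponential.
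\end{abstract}

\section{The Approximation Framework}\label{sec:intro}

Consider a Markovian decision problem with states $1,\ldots,n$, finite control sets $U(i)$, transition probabilities $p_{ij}(u)$, stage costs $g(i,u,j)\in[0,1]$, and discount factor $\a\in(0,1)$. We write
$$H=\frac{1}{1-\a}.$$
The cost function of a policy $\m$ is $J_\m$, and the optimal cost function is $J^*$. Their averages under an initial distribution $\nu$ are $J_\m(\nu)$ and $J^*(\nu)$. The optimal Q-factors and the \emph{optimal gaps} are
$$Q^*(i,u)=\sum_{j=1}^np_{ij}(u)\big(g(i,u,j)+\a J^*(j)\big),\qquad a^*(i,u)=Q^*(i,u)-J^*(i).$$
We denote the maximum norm by $\|\cdot\|$. A \emph{convex body} is a compact convex set of positive volume.

Aggregation with $m$ aggregate states approximates $J^*$ by a vector $\Phi r$, where $r\in\mathbb{R}^m$ and $\Phi$ is the $n\times m$ stochastic matrix of aggregation probabilities $\phi_{jy}$. Ordinarily $r$ is the optimal cost vector $r^*$ of an aggregate problem, which is built from $\Phi$ and from disaggregation probabilities $d_{xi}$. Extending a theorem of Tsitsiklis and Van Roy \cite{TVR96}, Li and Bertsekas \cite{LB25} proved that if $d_{xi}>0$ implies $\phi_{ix}>0$, then
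\begin{equation}\label{eq:lb}
\|\Phi r^*-J^*\|\le \epsilon_0H,\qquad
\epsilon_0=\max_{x}\ \max_{\{i,j\,|\,\phi_{ix}>0,\ \phi_{jx}>0\}}|J^*(i)-J^*(j)|.
\end{equation}
They point out that $\epsilon_0$ ignores the values of the positive aggregation probabilities, and they ask whether the bound can be improved, possibly by adaptive methods.

The quantity that one would like to have in place of $\epsilon_0$ is the best approximation error
\begin{equation}\label{eq:best}
\epsilon_\Phi=2\min_{r\in\R}\|\Phi r-J^*\|,
\end{equation}
where $\R$ is a convex body of parameters. If $\R\supset[0,H]^m$, then $\epsilon_\Phi\le\epsilon_0$: take $r_x$ to be the midpoint of the range of $J^*$ over $\{i\,|\,\phi_{ix}>0\}$. Unlike $\epsilon_0$, the error $\epsilon_\Phi$ gives soft aggregation credit for interpolating. However, for some $\Phi$ no choice of disaggregation probabilities yields a bound in terms of $\epsilon_\Phi$ (Example~\ref{ex:aggregate}). We will therefore keep the architecture and select $r$ in a different way.

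Our method applies to a wider class of architectures. A \emph{convex gap model} is a real-valued function $a(i,u,r)$ that is convex in $r\in\mathbb{R}^m$ and satisfies
$$\min_{u\in U(i)}a(i,u,r)=0,\qquad\hbox{for all $i$ and $r$}.$$
We denote by $\m_r$ the policy that applies at $i$ the first control, in a fixed order, with $a(i,u,r)=0$. We are given a convex body $\R\subset\mathbb{R}^m$ and a scalar $B\ge1$ such that $a(i,u,r)\le B$ for all $i$, $u$, and $r\in\R$. The error of the model, which need not be known, is
\begin{equation}\label{eq:eps}
\epsilon=\min_{r\in\R}\ \max_{i,u}|a(i,u,r)-a^*(i,u)|.
\end{equation}
Any Q-factor approximation $\tilde Q(i,u,r)$ that is affine in $r$ defines such a model through
$$a(i,u,r)=\tilde Q(i,u,r)-\min_{u'\in U(i)}\tilde Q(i,u',r).$$
The main special cases are the following:
\begin{itemize}
\item[(a)] \emph{Soft aggregation with one-step lookahead}: Here
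$$\tilde Q(i,u,r)=\sum_{j=1}^np_{ij}(u)\big(g(i,u,j)+\a(\Phi r)(j)\big),$$
so $\m_r$ is the lookahead policy with terminal cost $\Phi r$. We have $\epsilon\le\epsilon_\Phi$, and we may take $B=1+2R$ if $\R\subset[-R,R]^m$. Evaluating $a$ at a visited state requires the transition probabilities and costs out of that state.
\item[(b)] \emph{Linear Q-factors}: Here $\tilde Q(i,u,r)=\phi(i,u)^\top r$, with arbitrary feature vectors $\phi(i,u)\in\mathbb{R}^m$. This includes soft aggregation of state-control pairs. We have $\epsilon\le2\min_{r\in\R}\|\tilde Q(\cdot,\cdot,r)-Q^*\|$, and no model is needed.
\item[(c)] \emph{Linear Q-factor differences}: In case (b), we still have $\epsilon=0$ if $Q^*(i,u)=b(i)+\phi(i,u)^\top r$ for some $r\in\R$ and an arbitrary unknown function $b$. Thus $J^*$ itself need not have any structure.
\end{itemize}

For hard aggregation, a policy loss of order $\epsilon H$ was obtained by Van Roy \cite{VR06}. Dong, Van Roy, and Zhou \cite{DVZ19} attained it in finite horizon problems, with a polynomial number of samples and arbitrary transition probabilities. For general linear architectures, polynomial sample bounds are known under additional assumptions. These include a deterministic system \cite{WVR13}, a linear transition model \cite{YW19}, a few representative states whose features generate the others by convex combination \cite{SS20}, linearity of both $Q^*$ and $J^*$ \cite{DKL21}, or linearity of $J^*$ with a fixed number of controls and a simulator that can be reset \cite{WAJ21}.

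When only $Q^*$ is linear, Weisz, Amortila, and Szepesv\'ari \cite{WAS21}, and Wang, Wang, and Kakade \cite{WWK21} proved lower bounds that are exponential in the smaller of $m$ and the horizon. The upper bounds known to us for this case are of two kinds. Some are exponential in the horizon \cite{WAS21}. The others come from discretizing the features or the parameters, and involve a power of $H$ or of $1/\eta$ that grows with $m$, where $\eta$ is the desired accuracy. For instance, a grid search examines $(H/\eta)^{\Theta(m)}$ policies. These results leave open whether the dimension degrades the dependence on the horizon and the accuracy, as it does in nonparametric estimation.

We show in this paper that it does not. For every convex gap model, a policy with loss at most $\max\{5\epsilon H,\eta\}$ from a given initial distribution can be found, with high probability, using
$$m^2\,12^m\cdot\frac{H^3}{\eta^2}$$
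transitions, up to logarithmic factors (Prop.~\ref{prop:main}). The second factor is the optimal rate per state-control pair for lookup tables \cite{AMK13}. We also show that in case (b), if the number of controls is unrestricted, the product of this rate and an exponential in $m$ is necessary (Prop.~\ref{prop:lower}). Our bounds count simulated transitions; we do not analyze running time.

\section{The Reflection Method}\label{sec:method}

Let $\bar r$ attain the minimum in Eq.~\eqref{eq:eps}. Along a trajectory $i_0,u_0,i_1,\ldots$ with $i_0$ distributed according to $\nu$, write $g_k=g(i_k,u_k,i_{k+1})$. The gap $a^*(i_k,u_k)$ is the conditional mean of $g_k+\a J^*(i_{k+1})-J^*(i_k)$. Hence for every policy and every $L$,
\begin{equation}\label{eq:identity}
E\Bigg\{\sum_{k=0}^{L-1}\a^k\big(g_k-a^*(i_k,u_k)\big)\Bigg\}=J^*(\nu)-\a^LE\big\{J^*(i_L)\big\}.
\end{equation}
This is the performance difference identity \cite{KL02}, which also underlies the estimation of gap models in statistics \cite{Mur03,Rob04}.

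To explain the method, suppose that $\epsilon=0$ and that $J^*(\nu)$ is known. By simulating $\m_r$ we can estimate the concave function
$$\psi(z)=E\Bigg\{\sum_{k=0}^\infty\a^k\big(g_k-a(i_k,u_k,z)\big)\Bigg\}.$$
It satisfies $\psi(r)=J_{\m_r}(\nu)$ and $\psi(\bar r)=J^*(\nu)$. If $\m_r$ is suboptimal from $\nu$, concavity forces $\psi(2\bar r-r)<J^*(\nu)$. Thus the convex constraint $\psi(z)\ge J^*(\nu)$ retains $\bar r$ and excludes the \emph{reflection} of $r$ through $\bar r$. We will draw $r$ so that this reflection has a reasonable chance of lying deep inside the current set of candidates, wherever in that set $\bar r$ may be. This chance depends only on $m$.

The reflection step is the new element. Concavity of the Bellman operator is also the basis of approximate linear programming \cite{FVR03}. Cuts with random sampling \cite{BV04}, the adjustment of a target level \cite{LNN95}, and the gradual refinement of noisy evaluations \cite{AFH11} are borrowed from convex optimization.

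Fix an accuracy $\eta\in(0,H]$ and a failure probability $\delta\in(0,1)$. Let $P$ be the smallest integer with $2H(15/16)^P\le\eta$, and let
\begin{gather*}
L=\Big\lceil H\ln\frac{64H}{\eta}\Big\rceil,\qquad \tau=\frac{\eta}{32BH},\\
N=\bigg\lceil2\cdot12^m\Big(m\ln\frac1\tau+\ln\frac{2P}{\delta}\Big)\bigg\rceil,\qquad\kappa=\ln\frac{8NP^2}{\delta}.
\end{gather*}
An \emph{episode} is a trajectory of $L$ transitions started from $\nu$. A \emph{batch at $r$ with tolerance $\rho$} consists of $\lceil64\kappa H^2/\rho^2\rceil$ new independent episodes under $\m_r$. It yields the function
\begin{equation}\label{eq:psi}
\hat\psi(z)=\hbox{average over the batch of }\ \sum_{k=0}^{L-1}\a^k\big(g_k-a(i_k,u_k,z)\big).
\end{equation}
This function is concave on $\mathbb{R}^m$, and $\hat\psi(r)$ is the average cost observed in the batch.

The method maintains a level $\ell$, a scale $\sigma$, and an incumbent parameter $\hat r$. Initially $\ell=-H$, $\sigma=H/16$, and $\hat r$ is arbitrary. There are $P$ \emph{phases}. Each phase starts with $C=\R$ and repeats the following \emph{trial}:
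\begin{itemize}
\item[(i)] Draw $z_1$ and $z_2$ independently and uniformly from $C$, and set
$$r=3z_1-2z_2.$$
\item[(ii)] Let $j$ be the largest integer with $2^j\sigma\le H/16$. Run batches at $r$ with the tolerances $\rho=2^j\sigma,2^{j-1}\sigma,\ldots,\sigma$, in this order. As soon as a batch gives
$$\hat\psi(r)>\ell+28\rho,$$
\emph{reject} $r$, replace $C$ by $\{z\in C\,|\,\hat\psi(z)\ge\ell-2\rho\}$, and end the trial.
\item[(iii)] If no batch rejects $r$, then \emph{accept} it and set $\hat r=r$.
\end{itemize}
The phase ends when a parameter is accepted, when $N$ trials have been made, or when $C$ has zero volume. If no parameter was accepted, $\ell$ is increased by $2\sigma$. Then, in all cases, $\sigma$ is multiplied by $15/16$. After the last phase the method returns $\hat r$ and the number
$$w=\ell+32\sigma.$$
Note that all the tolerances used lie in $(\eta/32,H/16]$, and that a trial has at most $P$ batches.

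\section{The Error Bound}\label{sec:bound}

In what follows, $c$ denotes a positive absolute constant, not always the same, and
$$\Lambda=\ln\frac{2BH}{\eta\delta}.$$

\begin{proposition}[Error Bound and Sample Complexity]\label{prop:main}
Let the stage costs lie in $[0,1]$, and consider a convex gap model with $m$ parameters, bounded by $B$ on $\R$, with error $\epsilon$ as in Eq.~\eqref{eq:eps}. The reflection method simulates at most
$$c\,m^2\,12^m\Lambda^3\,\frac{H^3}{\eta^2}$$
transitions, and with probability at least $1-\delta$ the following hold:
\begin{itemize}
\item[(a)] $J^*(\nu)\le J_{\m_{\hat r}}(\nu)\le w\le J^*(\nu)+\max\{5\epsilon H,\eta\}$.
\item[(b)] If $\m^t$ is the policy used in the $t$th episode, then
$$\sum_t\max\big\{0,\,J_{\m^t}(\nu)-w\big\}\le c\,m^2\,12^m\Lambda^2\,\frac{H^2}{\eta}.$$
\end{itemize}
\end{proposition}

We prove the proposition through three lemmas. The first is geometric. For a convex body $C\subset\mathbb{R}^m$ and a point $y$, define
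$$\theta_C(y)=\frac{\vol\big(C\cap(2y-C)\big)}{2\vol(C)}.$$

\begin{lemma}\label{lem:geometry}
\begin{itemize}
\item[(a)] If $C'\subset C$ is closed and convex and $y\notin C'$, then
$$\vol(C')\le\big(1-\theta_C(y)\big)\vol(C).$$
\item[(b)] If $\bar r\in C$, and $r=3z_1-2z_2$ with $z_1,z_2$ independent and uniform on $C$, then
$$E\big\{\theta_C(2\bar r-r)\big\}\ge\tfrac12\,12^{-m}.$$
\end{itemize}
\end{lemma}

\begin{proof}
(a) The set $S=C\cap(2y-C)$ is symmetric about $y$. The set $C'\cap S$ and its reflection through $y$ are disjoint, since otherwise $y$ would be the midpoint of two points of $C'$. They have equal volumes and lie in $S$. Hence $C'$ misses at least half of the volume of $S$.

(b) Consider the change of variables
$$z_1=\frac{z+2\bar r}{3},\qquad z_2=\frac{z+y}{2}.$$
The map $(z,y)\mapsto(z_1,z_2)$ is one-to-one, has Jacobian determinant $6^{-m}$, and by convexity sends $C\times C$ into $C\times C$. Moreover, $2\bar r-(3z_1-2z_2)=y$. Restricting the expectation to the image of $C\times C$, we obtain
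$$E\big\{\theta_C(2\bar r-r)\big\}\ge\frac{6^{-m}}{\vol(C)^2}\int_C\int_C\theta_C(y)\,dz\,dy=\frac{6^{-m}}{\vol(C)}\int_C\theta_C(y)\,dy.$$
For $x\in C$, we have $x\in2y-C$ if and only if $y\in(x+C)/2$, which is a subset of $C$ with volume $2^{-m}\vol(C)$. By Fubini's theorem,
$$\int_C\theta_C(y)\,dy=\tfrac12\,2^{-m}\vol(C)$$
(this averaging is classical; see Stein \cite{Ste56}). The result follows.
\end{proof}

The second lemma controls the simulation noise. Since $\hat\psi$ is itself concave, we need it to be accurate at only two points. We abbreviate
$$v^*=J^*(\nu),\qquad\Delta=\epsilon H,$$
and we call a batch at $r$ with tolerance $\rho$ \emph{accurate} if
\begin{equation}\label{eq:accurate}
|\hat\psi(r)-J_{\m_r}(\nu)|\le\rho,\qquad|\hat\psi(\bar r)-v^*|\le\Delta+\rho.
\end{equation}

\begin{lemma}\label{lem:batch}
With probability at least $1-\delta/2$, all the batches are accurate.
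\end{lemma}

\begin{proof}
Condition on the history preceding a batch, so that $r$ and $\rho$ are fixed. For one episode under $\m_r$, let
$$G=\sum_{k=0}^{L-1}\a^kg_k,\qquad X_k=\a^ka^*(i_k,u_k),\qquad S=\sum_{k=0}^{L-1}X_k.$$
We have $0\le G\le H$ and $X_k\ge0$. By applying Eq.~\eqref{eq:identity} from the state $i_k$, with the number of stages tending to infinity, we see that
$$E\Bigg\{\sum_{l=k}^{L-1}X_l\ \Big|\ i_0,\ldots,i_k\Bigg\}\le\a^k\big(J_{\m_r}(i_k)-J^*(i_k)\big)\le H.$$
For every positive integer $p$,
$$S^p\le p!\sum_{k_1\le\cdots\le k_p}X_{k_1}\cdots X_{k_p}.$$
Taking conditional expectations of the sums over $k_p,k_{p-1},\ldots,k_1$ in turn, we obtain $E\{S^p\}\le p!\,H^p$. Since $|G-S|\le\max\{H,S\}$, both $Y=G$ and $Y=G-S$ satisfy
$$E\{|Y|^p\}\le2\,p!\,H^p,\qquad p\ge2.$$

Under this moment condition, Bernstein's inequality \cite[Theorem 2.10]{BLM13} states that the average of $M$ independent copies of $Y$ is within
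$$H\Big(\sqrt{8\kappa/M}+\kappa/M\Big)$$
of $E\{Y\}$, with probability at least $1-2e^{-\kappa}$. For $M\ge64\kappa H^2/\rho^2$, this deviation is at most $4H\sqrt{\kappa/M}\le\rho/2$.

Next, $\a^LH\le\eta/64\le\rho/2$. Hence $E\{G\}$ is within $\rho/2$ of $J_{\m_r}(\nu)$, and by Eq.~\eqref{eq:identity}, $E\{G-S\}$ is within $\rho/2$ of $v^*$. Finally, $\hat\psi(r)$ is the average of $G$, while $\hat\psi(\bar r)$ is within $\Delta$ of the average of $G-S$ [cf.\ Eq.~\eqref{eq:eps}]. Thus the batch is accurate with probability at least $1-4e^{-\kappa}$. There are at most $NP^2$ batches, and $4e^{-\kappa}NP^2=\delta/2$.
\end{proof}

We call a phase \emph{well placed} if its level and scale satisfy
\begin{equation}\label{eq:placed}
\ell\le v^*-\Delta,\qquad v^*+\Delta\le\ell+12\sigma.
\end{equation}

\begin{lemma}\label{lem:phase}
For each phase, the probability that it is well placed, all its batches are accurate, and it accepts no parameter is at most $\delta/(2P)$.
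\end{lemma}

\begin{proof}
Condition on a history for which the phase is well placed. Let $C_t$ be the set $C$ at the start of trial $t$, and let $r_t$ be the parameter drawn. For $t=1,\ldots,N$, define
$$\theta_t=\begin{cases}\theta_{C_t}(2\bar r-r_t)&\hbox{if trial $t$ takes place and }\bar r\in C_t,\\ 1&\hbox{otherwise.}\end{cases}$$
By Lemma~\ref{lem:geometry}(b), the mean of $\theta_t$ given the preceding trials is at least $12^{-m}/2$. Hence
\begin{equation}\label{eq:product}
E\Bigg\{\prod_{t=1}^N(1-\theta_t)\Bigg\}\le\exp\big(-\tfrac12N\,12^{-m}\big)\le\tau^m\frac{\delta}{2P}.
\end{equation}

Suppose now that all the batches of the phase are accurate and that no parameter is accepted. Consider a batch that rejects a parameter $r$, with tolerance $\rho\ge\sigma$. By Eqs.~\eqref{eq:accurate} and \eqref{eq:placed},
$$\ell-\rho\le\hat\psi(\bar r)\le\ell+13\rho.$$
For $z\in\R$ we have $\hat\psi(\bar r)-\hat\psi(z)\le BH$, by Eq.~\eqref{eq:psi}. Concavity then gives
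$$\hat\psi\big((1-\tau)\bar r+\tau z\big)\ge\hat\psi(\bar r)-\tau BH\ge\ell-\rho-\frac{\eta}{32}\ge\ell-2\rho.$$
Thus every cut retains the set $(1-\tau)\bar r+\tau\R$, which contains $\bar r$ and has volume $\tau^m\vol(\R)$. In particular, all $N$ trials take place. On the other hand, concavity and the rejection rule give
$$\hat\psi(2\bar r-r)\le2\hat\psi(\bar r)-\hat\psi(r)<2(\ell+13\rho)-(\ell+28\rho)=\ell-2\rho,$$
so the set that remains after the cut does not contain $2\bar r-r$. Applying Lemma~\ref{lem:geometry}(a) to each trial, and denoting the final set by $C_{N+1}$, we obtain
$$\prod_{t=1}^N(1-\theta_t)\ge\frac{\vol(C_{N+1})}{\vol(\R)}\ge\tau^m.$$
By Eq.~\eqref{eq:product} and Markov's inequality, this has probability at most $\delta/(2P)$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:main}]
We first count the transitions. The tolerances within a trial, and the scales of successive phases, form geometric progressions that are bounded below by $\eta/32$.Hence, summing over all the batches,
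\begin{equation}\label{eq:sums}
\sum\rho^{-2}\le cN\eta^{-2},\qquad\sum\rho^{-1}\le cN\eta^{-1}.
\end{equation}
A batch has at most $65\kappa H^2/\rho^2$ episodes. Moreover,
$$N\le c\,m\,12^m\Lambda,\qquad\kappa\le c\,m\Lambda,\qquad L\le cH\Lambda.$$
The stated count follows.

By Lemmas~\ref{lem:batch} and \ref{lem:phase}, with probability at least $1-\delta$ all the batches are accurate and every well placed phase accepts a parameter. We assume from now on that this event occurs.

(a) We claim that the relation $J_{\m_{\hat r}}(\nu)\le\ell+32\sigma$ holds between phases, and that its right side never increases. Initially the right side is $H$. A phase without acceptance changes neither side, since $2\sigma+32(15/16)\sigma=32\sigma$. If $r$ is accepted, its last batch has tolerance $\sigma$, so $J_{\m_r}(\nu)\le\ell+29\sigma$, while the right side becomes $\ell+30\sigma$. This proves the claim, and shows that $J_{\m_{\hat r}}(\nu)\le w$.

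It remains to bound $w$. If $\Delta>H$, then $w\le H\le v^*+5\Delta$. Otherwise the inequality $\ell\le v^*-\Delta$ holds initially. If it still holds at the end, then by the choice of $P$,
$$w\le\ell+\eta\le v^*+\eta.$$
If it does not, consider the phase at whose end it first fails. In this phase no parameter is accepted, and
$$\ell\le v^*-\Delta<\ell+2\sigma.$$
The phase cannot be well placed, so $v^*+\Delta>\ell+12\sigma$. Subtracting, we find that $10\sigma<2\Delta$, and therefore
$$w\le\ell+32\sigma<v^*+\Delta+20\sigma<v^*+5\Delta.$$

(b) For every batch at $r$ with tolerance $\rho$, we have
$$J_{\m_r}(\nu)\le\ell+64\rho.$$
Indeed, for the first batch of a trial, $\rho>H/32$ and $J_{\m_r}(\nu)-\ell\le2H$. For a later batch, the preceding one had tolerance $2\rho$ and did not reject $r$, so $J_{\m_r}(\nu)\le\ell+58\rho$. Since $\ell$ never decreases, it is at most $w$ throughout. Thus the batch contributes at most $c\kappa H^2/\rho$ to the sum, and the result follows from Eq.~\eqref{eq:sums}.
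\end{proof}

Part (b) gives an on-line guarantee. Given $K\ge12^m$ episodes, take $\eta=H\sqrt{12^m/K}$, and apply $\m_{\hat r}$ if the method terminates before they are used up. Then, with probability at least $1-\delta$,
$$\sum_{t=1}^K\big(J_{\m^t}(\nu)-J^*(\nu)\big)\le5\epsilon HK+c\,m^2\ln^2\!\Big(\frac{2BK}{\delta}\Big)\,H\sqrt{12^mK}.$$
The dependence on $K$ and $\epsilon$ is of the same order as in the bound of \cite{DVZ19} for hard aggregation.

If episodes may be started from states of our choice, we also obtain the counterpart of Eq.~\eqref{eq:lb} with $\epsilon_\Phi$ in place of $\epsilon_0$.

\begin{proposition}[Uniform Error Bound for Soft Aggregation]\label{prop:uniform}
Consider case (a) of Section~\ref{sec:intro}, with arbitrary known aggregation probabilities, and assume that episodes can be started from any state. With at most $c\,m^5\,60^m\Lambda^3H^3/\eta^2$ transitions, we can find a vector $\tilde r$ such that with probability at least $1-\delta$,
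$$\|\Phi\tilde r-J^*\|\le\max\Big\{\frac{23\,\epsilon_\Phi}{1-\a},\,5\eta\Big\}.$$
\end{proposition}

\begin{proof}
The formula $\max\{|y^\top r|\ |\ \|\Phi r\|\le1\}$ defines a norm on the vectors $y$ in the row space of $\Phi$, and every row has norm at most 1. Let $I$ index a maximal collection of rows with pairwise distances greater than $1/2$. Comparing volumes of balls, we have $|I|\le5^m$. Every row is within $1/2$ of a row in the collection, so
\begin{equation}\label{eq:norming}
\|\Phi r\|\le2\max_{i\in I}|(\Phi r)(i)|,\qquad\hbox{for all }r\in\mathbb{R}^m.
\end{equation}
Run the reflection method from each $i\in I$, with failure probability $5^{-m}\delta$. This takes at most the stated number of transitions. With probability at least $1-\delta$, the numbers $w_i$ returned satisfy
$$|w_i-J^*(i)|\le\zeta,\qquad\hbox{where }\ \zeta=\max\{5\epsilon_\Phi H,\eta\}.$$
Let $\tilde r$ minimize $\max_{i\in I}|(\Phi r)(i)-w_i|$, and let $r'$ attain the minimum in Eq.~\eqref{eq:best}. On $I$, both $\Phi\tilde r$ and $\Phi r'$ are within $\zeta+\epsilon_\Phi/2$ of the numbers $w_i$. By Eq.~\eqref{eq:norming},
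$$\|\Phi\tilde r-J^*\|\le4\Big(\zeta+\frac{\epsilon_\Phi}{2}\Big)+\frac{\epsilon_\Phi}{2}\le\frac92\,\zeta,$$
which implies the result.
\end{proof}

\section{A Lower Bound and Counterexamples}\label{sec:lower}

We now show that the exponential factor and the lookup table rate in Prop.~\ref{prop:main} must be multiplied together. The construction combines the nearly orthogonal features of \cite{WAS21,WWK21} with the perturbation of a small termination probability used in \cite{AMK13}.

\begin{proposition}[Lower Bound for Linear Q-Factors]\label{prop:lower}
Let $m\ge162$, $\a\in[0.9,1)$, and $0<\eta\le H/400$. There is a family of problems with exponentially many controls, which share their states, controls, stage costs in $[0,1]$, initial state, and features $\phi(i,u)\in\mathbb{R}^m$, such that:
\begin{itemize}
\item[(a)] In each problem $Q^*$ is linear in the features, with a parameter in a common convex body $\R$ for which we may take $B=5$.
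\item[(b)] Suppose that a method knows the family, samples at most $T$ transitions from state-control pairs chosen adaptively, and in each problem returns with probability at least $2/3$ a policy that is $\eta$-optimal from the initial state. Then
$$T\ge c\,e^{m/64}\,\frac{H^3}{\eta^2}.$$
\end{itemize}
The policy may be randomized and history-dependent, and the features may be taken to be probability vectors.
\end{proposition}

\begin{proof}
Let $d=m-2$ and $A=\lfloor e^{d/64}\rfloor\ge12$. There are unit vectors $x_1,\ldots,x_A\in\mathbb{R}^d$ whose inner products $s_{kl}=x_k^\top x_l$ satisfy $|s_{kl}|\le1/4$ for $k\ne l$. Indeed, if the coordinates are independent and uniform on $\{\pm1/\sqrt d\}$, Hoeffding's inequality shows that a given pair violates this with probability at most $2e^{-d/32}$, and $A(A-1)e^{-d/32}<1$. Define
$$\beta=\a^2,\qquad\gamma=\frac{100\,\eta}{H}\le\frac14,\qquad v=\frac{1}{2(1-\beta)}\ge\frac H4.$$

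The states are $1,\ldots,A$ and a cost-free absorbing termination state. The initial state is 1. At state $i$, the controls are $u\in\{1,\ldots,A\}\setminus\{i\}$, with cost
$$g(i,u)=\tfrac12+\gamma(\beta-s_{iu})\in[0,1].$$
In the \emph{reference problem}, control $u$ leads to termination with probability $q=1-\a$, and to state $u$ otherwise. The family consists of the problems $k=1,\ldots,A$. Problem $k$ differs from the reference problem only in that control $k$ has termination probability $q_k$, which we specify below.

(a) Consider the function that is 0 at the termination state, and is given elsewhere by
\begin{equation}\label{eq:qk}
Q_k(i,u)=g(i,u)+\beta(v-\gamma s_{ku})=v+\gamma(\beta-s_{iu}-\beta s_{ku}).
\end{equation}
Let $J_k(i)=\min_uQ_k(i,u)$. For $i\ne k$ we have $Q_k(i,k)=v-\gamma s_{ik}$, and since $\beta\ge0.81$,
\begin{equation}\label{eq:gap}
Q_k(i,u)-Q_k(i,k)\ge\gamma\Big(\frac{3\beta}{4}-\frac12\Big)\ge\frac{\gamma}{10},\qquad u\ne i,k.
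\end{equation}
Hence $J_k(i)=v-\gamma s_{ik}$ for $i\ne k$, and Eq.~\eqref{eq:qk} is Bellman's equation for all pairs with $u\ne k$. Furthermore, $J_k(k)=v+\gamma\xi_k$ for some $\xi_k\in[0,3/2]$. We define $q_k$ by
$$1-q_k=\a\,\frac{v-\gamma}{v+\gamma\xi_k},$$
which makes Bellman's equation hold for $u=k$ as well. Thus $Q_k$ is the optimal Q-factor function of problem $k$. We also note that
\begin{equation}\label{eq:qdiff}
0\le q_k-q=\frac{\a\gamma(1+\xi_k)}{v+\gamma\xi_k}\le\frac{10\gamma}{H},\qquad q_k\le\frac{3.5}{H}<\frac12.
\end{equation}

Take $\phi(i,u)=\big(1,\,g(i,u)+\beta v,\,x_u\big)$, and $\phi=(1,0,0)$ at the termination state. Then $Q_k$ is linear with parameter $(0,1,-\gamma\beta x_k)$, which lies in the Euclidean ball $\R$ of radius 2. Two feature vectors at the same state are at Euclidean distance less than $5/2$, so we may take $B=5$. To obtain probability vectors, replace $\phi$ by the barycentric coordinates of its last $m-1$ components in an enclosing simplex. This is an invertible linear change of the features, and we transform $\R$ accordingly.

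(b) Before termination, the history is determined by the past controls. A policy therefore defines a random sequence of controls $u_0,u_1,\ldots$, to be applied until termination, whose distribution does not depend on $k$. Set $u_{-1}=1$, $\omega=1-5/H$, and
$$\pi_k=(1-\omega)\sum_{t=0}^\infty\omega^t\,\mathrm{Prob}\big(k\in\{u_{t-1},u_t\}\big),$$
so that $\sum_k\pi_k=2$. In problem $k$, the system survives $t$ stages with probability at least $(1-q_k)^t$ for every control sequence, and $\a(1-q_k)\ge\omega$. By Eqs.~\eqref{eq:identity} and \eqref{eq:gap}, the loss of the policy is at least
$$\frac{\gamma}{10}\cdot\frac{1-\pi_k}{1-\omega}=2\eta(1-\pi_k).$$
An $\eta$-optimal policy must thus have $\pi_k\ge1/2$. It follows that no policy is $\eta$-optimal in more than four of the problems.

Let $\mathbb{P}_0$ and $\mathbb{P}_k$ be the distributions of a run of the method in the reference problem and in problem $k$. Let $T_k$ be the expected number of samples taken with control $k$ under $\mathbb{P}_0$, so that $\sum_kT_k\le T$. By the chain rule for relative entropy and Eq.~\eqref{eq:qdiff},
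$$\mathrm{KL}(\mathbb{P}_0\,\|\,\mathbb{P}_k)\le T_k\,\frac{(q_k-q)^2}{q_k(1-q_k)}\le\frac{200\,\gamma^2T_k}{H}.$$
Let $F_k$ be the event that the returned policy is $\eta$-optimal in problem $k$. Then $\sum_k\mathbb{P}_0(F_k)\le4$, and the inequalities of Pinsker and Jensen give
$$\frac23\le\frac1A\sum_{k=1}^A\mathbb{P}_k(F_k)\le\frac4A+\sqrt{\frac{100\,\gamma^2T}{HA}}.$$
Since $A\ge12$, we obtain $T\ge AH/(900\gamma^2)$. Substituting the values of $A$ and $\gamma$ completes the proof.
\end{proof}

Our first example shows that the aggregate problem cannot take the place of the reflection method in Prop.~\ref{prop:uniform}. It uses the two-state system of \cite{LB25}.

\begin{example}[Failure of the Aggregate Problem]\label{ex:aggregate}
Let states 1 and 2 be absorbing, with stage costs 0 and 1, and let the rows of $\Phi$ be $(3/4,1/4)$ and $(1/4,3/4)$. Then $J^*=(0,H)$ equals $\Phi r$ for $r=(-H/2,3H/2)$. Thus $\epsilon_\Phi=0$ for $\R=[-2H,2H]^2$.

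Let $\tilde J=\Phi r^*$ be obtained from the aggregate problem with any disaggregation probabilities. Each component of $r^*$ is a convex combination of $\a\tilde J(1)$ and $1+\a\tilde J(2)$, so
$$|\tilde J(2)-\tilde J(1)|=\tfrac12|r_2^*-r_1^*|\le\tfrac12\big(1+|\tilde J(2)-\tilde J(1)|\big).$$
Hence $|\tilde J(2)-\tilde J(1)|\le1$, and $\|\tilde J-J^*\|\ge(H-1)/2$.
\end{example}

The second example shows that convexity cannot be weakened to Lipschitz continuity, and that the term $\epsilon H$ has the right order.

\begin{example}[The Role of Convexity]\label{ex:convex}
Consider a single state whose controls are the points of a grid with spacing $\gamma$ in $[0,1]^m$, where $1/\gamma$ is an integer. One unknown control $u^*$ has cost 0, and the others have cost $\gamma$. A deterministic stationary policy has loss $\gamma H$ unless it uses $u^*$, and finding $u^*$ with probability $2/3$ takes of the order of $\gamma^{-m}$ samples. The model
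$$a(u,r)=\min\Big\{\gamma,\ \|r-u\|-\min_{u'}\|r-u'\|\Big\}$$
is Lipschitz in $r$, is exact at $r=u^*$, and meets all our requirements except convexity. With $\eta=\gamma H/2$, the number of samples needed is of the order of $(H/2\eta)^m$.

In the same problem, the model $a\equiv0$ is convex and has $\epsilon=\gamma$. Controls of cost $\gamma$ may be added without changing $\epsilon$. Hence no method whose sample size is independent of the number of controls can guarantee a deterministic stationary policy with loss less than $\epsilon H$.
\end{example}

We note that the bases $e^{1/64}$ and $12$ are far apart, and that for hard aggregation the methods that are polynomial in $m$ remain preferable unless $m$ is small. It would be interesting to have a single method that is polynomial in $m$ for hard aggregation and attains the bound of Prop.~\ref{prop:main} in general. A related question concerns finite horizon problems with a separate parameter vector for each stage, where our argument would be exponential in the total number of parameters rather than in the number per stage.

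\begin{thebibliography}{WWK21}

\bibitem[AFH$^+$11]{AFH11}
A.~Agarwal, D.~P. Foster, D.~Hsu, S.~M. Kakade, and A.~Rakhlin.
Stochastic convex optimization with bandit feedback.
In \emph{Advances in Neural Information Processing Systems}, 2011.

\bibitem[AMK13]{AMK13}
M.~G. Azar, R.~Munos, and H.~J. Kappen.
Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model.
\emph{Machine Learning}, 91:325--349, 2013.

\bibitem[BLM13]{BLM13}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities}.
Oxford University Press, 2013.

\bibitem[BV04]{BV04}
D.~Bertsimas and S.~Vempala.
Solving convex programs by random walks.
\emph{Journal of the ACM}, 51:540--556, 2004.

\bibitem[DKL$^+$21]{DKL21}
S.~S. Du, S.~M. Kakade, J.~D. Lee, S.~Lovett, G.~Mahajan, W.~Sun, and R.~Wang.
Bilinear classes: A structural framework for provable generalization in RL.
In \emph{International Conference on Machine Learning}, 2021.

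\bibitem[DVZ19]{DVZ19}
S.~Dong, B.~Van Roy, and Z.~Zhou.
Provably efficient reinforcement learning with aggregated states.
arXiv:1912.06366, 2019.

\bibitem[FVR03]{FVR03}
D.~P. de Farias and B.~Van Roy.
The linear programming approach to approximate dynamic programming.
\emph{Operations Research}, 51:850--865, 2003.

\bibitem[KL02]{KL02}
S.~Kakade and J.~Langford.
Approximately optimal approximate reinforcement learning.
In \emph{International Conference on Machine Learning}, 2002.

\bibitem[LB25]{LB25}
Y.~Li and D.~Bertsekas.
An error bound for aggregation in approximate dynamic programming.
arXiv:2507.01324, 2025.

\bibitem[LNN95]{LNN95}
C.~Lemar\'echal, A.~Nemirovskii, and Y.~Nesterov.
New variants of bundle methods.
\emph{Mathematical Programming}, 69:111--147, 1995.

\bibitem[Mur03]{Mur03}
S.~A. Murphy.
Optimal dynamic treatment regimes.
\emph{Journal of the Royal Statistical Society, Series B}, 65:331--355, 2003.

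\bibitem[Rob04]{Rob04}
J.~M. Robins.
Optimal structural nested models for optimal sequential decisions.
In \emph{Proceedings of the Second Seattle Symposium in Biostatistics}. Springer, 2004.

\bibitem[SS20]{SS20}
R.~Shariff and Cs.~Szepesv\'ari.
Efficient planning in large MDPs with weak linear function approximation.
In \emph{Advances in Neural Information Processing Systems}, 2020.

\bibitem[Ste56]{Ste56}
S.~Stein.
The symmetry function in a convex body.
\emph{Pacific Journal of Mathematics}, 6:145--148, 1956.

\bibitem[TVR96]{TVR96}
J.~N. Tsitsiklis and B.~Van Roy.
Feature-based methods for large scale dynamic programming.
\emph{Machine Learning}, 22:59--94, 1996.

\bibitem[VR06]{VR06}
B.~Van Roy.
Performance loss bounds for approximate value iteration with state aggregation.
\emph{Mathematics of Operations Research}, 31:234--244, 2006.

\bibitem[WAJ$^+$21]{WAJ21}
G.~Weisz, P.~Amortila, B.~Janzer, Y.~Abbasi-Yadkori, N.~Jiang, and Cs.~Szepesv\'ari.
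On query-efficient planning in MDPs under linear realizability of the optimal state-value function.
In \emph{Conference on Learning Theory}, 2021. arXiv:2102.02049.

\bibitem[WAS21]{WAS21}
G.~Weisz, P.~Amortila, and Cs.~Szepesv\'ari.
Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions.
In \emph{Algorithmic Learning Theory}, 2021. arXiv:2010.01374.

\bibitem[WVR13]{WVR13}
Z.~Wen and B.~Van Roy.
Efficient exploration and value function generalization in deterministic systems.
In \emph{Advances in Neural Information Processing Systems}, 2013.

\bibitem[WWK21]{WWK21}
Y.~Wang, R.~Wang, and S.~M. Kakade.
An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap.
In \emph{Advances in Neural Information Processing Systems}, 2021.

\end{thebibliography}
\end{document}
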